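# Riemannian Liquid Graph Networks Are Universal Exactly on Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian Liquid Spatio-Temporal Graph Network (RLSTG) of Lu et al. moves node states on a manifold under a gate computed by one round of message passing. Its universal approximation theorem concerns a single trajectory, and the proof lets the gate read the whole state. We prove universality with the message passing left in place. Let the node manifold have dimension at least three and be diffeomorphic to an open subset of Euclidean space. This includes products of Euclidean, hyperbolic and spherical factors with at least one noncompact factor. Then RLSTG approximates every flow on the joint state space, uniformly over compact sets of initial states and finite time intervals, if and only if the graph is strongly connected. The target may couple all nodes at once. The network uses only pairwise messages along edges with distinct features, and it has no hidden state, clock or time-dependent weights. In the setting of the original theorem, uniform approximation holds on every complete manifold, including across the cut locus.

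## 1 Introduction

Liquid Time-Constant networks [2] are continuous-time recurrent models whose decay rates depend on the state. Lu et al. [1] moved them to graphs with manifold-valued node states and integrated them with a Geodesic Decay (GD) solver. Their main theorem [1, Theorem 4 and Appendix E] states that the resulting network can follow a given trajectory of a $C^1$ vector field on a product of constant-curvature spaces.

That theorem leaves the role of the graph open. Its proof assumes that the trajectory lies in a normal neighborhood of the origin. It replaces the single driving vector by a sum of gated vectors, and it lets each gate be a general function of the state. In the network itself, a node receives only a sum of messages from its neighbors.

The usual proof of universality cannot overcome this restriction, because it approximates the vector field and then applies Gronwall's inequality. On the path $1-2-3$, the velocity of node 1 does not depend on node 3, so the available vector fields are not dense.

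We show that their flows are dense nevertheless. Nodes can relay information through very small displacements of their own states. The difficulty is to make this work from every initial state, including those on the boundary between two encodings.

The contributions are as follows.

- For targets with pairwise coupling, we prove uniform approximation on every complete Riemannian manifold, with any origin and a single driving vector (Theorem 1).
- We prove that autonomous pairwise systems on any strongly connected graph approximate all flows on the same state space, provided each node has at least three coordinates (Theorem 2).
- We deduce that strong connectivity is the exact condition for universality of RLSTG on the manifolds described above (Theorem 3 and Corollary 4).

## 2 Related Work

**Continuous-time models.** The classical theorems for recurrent and liquid networks [3, 2] add hidden units. Farenga and Manzoni [4] approximate flow maps uniformly by approximating the vector field. Liu, Lü and Zuazua [5] prove exact finite interpolation by autonomous flows, for classes that are dense among vector fields. These results place no prescribed sparse graph on the dependence between state variables.

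**Geometric approximation.** Elamvazhuthi et al. [6, 7] prove universality results for neural ODEs on manifolds with time-dependent fields. Kratsios and Papon [8] identify topological obstructions for networks built from a single exponential chart. Theorem 1 avoids these because the network predicts a small increment at the current point. Its proof develops the parallel-transport argument of [1].

**Local rules with global effects.** Message-passing networks with identifiers or random features are universal when given enough hidden width and depth [9, 10]. The work closest to Theorem 2 is in control. Costello and Egerstedt [11] compute global linear maps by time-varying local rules. Michalowsky, Gharesifard and Ebenbauer [12] emulate nonlocal vector fields on directed graphs through Lie brackets, using oscillating external inputs. Kuehn and Murphy [13] obtain higher-order interactions from pairwise ones using fast adaptive weights, which are additional state variables. To our knowledge, universality without either time dependence or additional variables is new.

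**Tools.** We use Forman's combinatorial vector fields [14]. Mrozek and Wanner [15] realize these by semiflows, with no constraint on the coupling. Our median decoder is a real-valued form of von Neumann's triple redundancy [16]. The arc-length treatment of the singular limit follows an idea of Efendiev and Mielke [17]. Everything needed from these ideas is proved below.

## 3 Preliminaries

**Riemannian geometry.** Let $\mathcal M$ be a complete connected Riemannian manifold of dimension $d\ge1$. Fix an origin $o$ and an orthonormal basis identifying $T_o\mathcal M$ with $\mathbb R^d$. Let $\mathrm{Log}_o x$ be a shortest preimage of $x$ under $\mathrm{Exp}_o$, chosen arbitrarily on the cut locus. For $z\in\mathbb R^d$, let $P_z$ be parallel transport along $t\mapsto \mathrm{Exp}_o(tz)$, $0\le t\le1$.

**Graph and aggregation.** The graph is directed and has nodes $1,\dots,n$. Each node has a nonempty set $\mathcal N(i)$ of in-neighbors, and self-loops are allowed. Edges carry fixed encoded features $a_{il}\in\mathbb R^d$, which we assume throughout to be **pairwise distinct**. Some such assumption is necessary, since a network with identical features commutes with the automorphisms of the graph.

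A vector field $G$ on $\mathcal M^n$ is *pairwise* if
$$G_i(x)=\sum_{l\in\mathcal N(i)}G_{il}(x_i,x_l),\qquad G_{il}(x_i,x_l)\in T_{x_i}\mathcal M,$$
with each $G_{il}$ locally Lipschitz. A term depending on $x_i$ alone can be attached to any incoming edge.

**The liquid network.** Put $z_i=\mathrm{Log}_o x_i$. With the input weights and gate bias set to zero, the gate and the GD step of [1] are
$$f_i=\sigma\Big(W\,\mathrm{Log}_o\mathrm{Exp}_o\sum_{l\in\mathcal N(i)}\tanh \mathrm{MLP}(z_i,z_l,a_{il})\Big),$$
$$x_i^*=\mathrm{Exp}_{x_i}\big(h\,P_{z_i}(f_i\odot V)\big),\qquad x_i^+=\mathrm{Exp}_o\big(e^{-h(1/\tau+f_i)}\odot \mathrm{Log}_o x_i^*\big).$$
The MLP and the parameters $W,V,\tau$ are shared by all nodes and steps. We take the product of the gate with the driving vector in the transported basis, which keeps it tangent. The activation $\sigma$ is $\tanh$, except in Proposition 5(b).

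We use the following theorem [18]: one-hidden-layer MLPs with a continuous nonpolynomial activation approximate every continuous function uniformly on a compact subset of Euclidean space.

**Approximation.** A *target* $(F,K,T)$ consists of a locally Lipschitz vector field $F$ on $\mathcal M^n$ and a compact set $K$ whose solutions $u(t;x_0)$, $x_0\in K$, exist on $[0,T]$. A field defined only near these solutions can be extended by a cutoff.

We say that *RLSTG approximates the target* if, for every $\varepsilon>0$, there are a network and $h_0>0$ such that
$$\sup_{x_0\in K}\ \max_{0\le k\le N}\ \mathrm{dist}\big(x(k),u(t_k;x_0)\big)<\varepsilon$$
for every partition $0=t_0<\dots<t_N=T$ with steps at most $h_0$. Here $x(k)$ is the $k$-th GD iterate from $x_0$.

## 4 Expressive Power of RLSTG

### 4.1 Pairwise Dynamics on Complete Manifolds

**Theorem 1.** *For every $\mathcal M$, every origin and every graph, RLSTG approximates every target with a pairwise field.*

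For one node with a self-loop, every field is pairwise. This is the setting of the proof in [1], and Theorem 1 removes its restrictions on curvature and on the cut locus. Appendix A gives the proof. The gate may jump at the cut locus, but the velocity it produces stays close to the target on both sides.

### 4.2 Pairwise Flows Are Dense

**Theorem 2.** *Let the graph be strongly connected and let $d\ge3$. For every target $(F,K,T)$ on $(\mathbb R^d)^n$ and every $\varepsilon>0$, there is a bounded Lipschitz pairwise field whose solutions $w$ satisfy*
$$|w(t;x_0)-u(t;x_0)|_\infty<\varepsilon\qquad(x_0\in K,\ 0\le t\le T).$$

Appendix B gives the proof. A fast field holds the state near a fine lattice. The offset of each node from the lattice stores two numbers. One says whether all other nodes are near lattice points, and the other identifies those points. When the offset matches a prescribed code, one coordinate is released and moves slowly to the next lattice point. With three coordinates, both numbers remain readable during this motion. Unstable equilibria take part in the scheme just as stable ones do, so no initial state has to be excluded.

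### 4.3 Universal Approximation Theorem

**Theorem 3 (Main Theorem).** *Let $d\ge3$, and let $\Omega\subset\mathcal M$ be a nonempty open set diffeomorphic to an open subset of $\mathbb R^d$. The following are equivalent.*

1. *The graph is strongly connected.*
2. *RLSTG approximates every target whose solutions from $K$ stay in $\Omega^n$ on $[0,T]$.*

Any normal neighborhood can serve as $\Omega$, as can a sphere with one point removed. Often the whole manifold can.

**Corollary 4.** *Let $d\ge3$. Let $\mathcal M$ be a Hadamard manifold, or a product of Euclidean spaces, hyperbolic spaces and spheres with at least one noncompact factor. Then RLSTG approximates every target on $\mathcal M^n$ if and only if the graph is strongly connected.*

Both are proved in Appendix C. The corollary covers six of the seven geometries tested in [1], the exception being $\mathbb S^{16}$.

The bound on the step size cannot be dropped, because after one step a node has heard only from its neighbors. For a single trajectory, as in the statement of [1], the partition can be prescribed. On Hadamard manifolds one can also use the sigmoid gates of the stability analysis in [1].

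**Proposition 5.**

*(a) For every $\mathcal M$ and graph, every target with $K=\{x_0\}$, every partition of $[0,T]$ and every $\varepsilon>0$, some RLSTG satisfies $\max_k\mathrm{dist}(x(k),u(t_k;x_0))<\varepsilon$.*

*(b) On a Hadamard manifold, Theorems 1 and 3 also hold with sigmoid gates, if the origin and basis may be chosen with the network.*

The proof is in Appendix D.

## 5 Conclusions, Impact and Future Work

Under the hypotheses of Theorem 3, one-hop additive messages lose no finite-time expressive power compared with a network that reads the whole graph. Even a directed ring can reproduce arbitrary many-body dynamics without enlarging its state.

The theorem is an existence result. The construction is stiff, and we give no bounds on network size or step size and make no claim about training. For targets that are not pairwise, two cases remain open here: node dimensions one and two, and families of trajectories that fit in no set $\Omega$, such as those covering a whole sphere.

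## A Proof of Theorem 1

**Lemma A.1.** *Let $G$ be pairwise, $C\subset\mathcal M$ compact and $\eta>0$. Some network satisfies*
$$\mathrm{dist}\big(x^+,\mathrm{Exp}_x(hG(x))\big)\le\eta h\qquad(x\in C^n,\ 0<h\le T).$$

*Proof.* The maps
$$\widehat G_{il}(z,z')=P_z^{-1}G_{il}(\mathrm{Exp}_oz,\mathrm{Exp}_oz')$$
are continuous on all of $\mathbb R^{2d}$. The set $\mathrm{Log}_oC$ lies in a closed ball. Since the $a_{il}$ are distinct, there is one MLP $\Psi$ such that every $\Psi(\cdot,\cdot,a_{il})$ is as close as we wish to $\widehat G_{il}$ for $z,z'$ in that ball.

Take $\mathrm{MLP}=\mu\Psi$, $W=I$, $V=\mu^{-1}\mathbf 1$ and $\tau=\mu^{-1/2}$. For small $\mu>0$, the summed message is shorter than the injectivity radius at $o$. Uniformly on $C^n$,
$$f_i\odot V=\sum_{l\in\mathcal N(i)}\Psi(z_i,z_l,a_{il})+O(\mu^2),\qquad 1/\tau+f_i=O(\sqrt\mu).$$
So $P_{z_i}(f_i\odot V)$ is as close as we wish to $G_i(x)$, whichever logarithms were chosen. The exponential map is Lipschitz on compact subsets of $T\mathcal M$. This controls the driving step, and it gives $\mathrm{dist}(x_i^+,x_i^*)=O(h\sqrt\mu)$ for the decay step. ∎

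*Proof of Theorem 1.* Let $G$ be the target field, and let the compact set $C$ contain the 1-neighborhood of all node trajectories. Cut $G$ off outside a neighborhood of $C^n$ and call the resulting flow $\Phi$. The cut-off field is Lipschitz and compactly supported, so there are constants $L,C_1$ with
$$\mathrm{dist}(\Phi_hx,\Phi_hx')\le e^{Lh}\mathrm{dist}(x,x'),\qquad \mathrm{dist}\big(\mathrm{Exp}_x(hG(x)),\Phi_hx\big)\le C_1h^2\quad(x\in C^n).$$
Use the network of Lemma A.1. While the iterates remain in $C^n$, their errors satisfy
$$E_{k+1}\le e^{Lh_k}E_k+\eta h_k+C_1h_k^2,\qquad h_k=t_{k+1}-t_k.$$
Hence $E_k\le Te^{LT}(\eta+C_1h_0)$. Choose $\eta$ and $h_0$ to make this less than $\min(\varepsilon,1)$. By induction, the iterates do remain in $C^n$. ∎

## B Proof of Theorem 2

After a cutoff, we may assume that $F$ has compact support and is $L$-Lipschitz in the sup norm, with $L\ge1$. The case $n=1$ is then trivial, so let $n\ge2$. Put $D=nd$. For $x\in\mathbb R^D$, we write $x_i\in\mathbb R^d$ for a node state and $x^k$ for a scalar coordinate. Unmarked norms and distances are sup norms.

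A *cell* is a point $c\in\mathbb Z^D$, and its *index* is its number of odd coordinates. Let $[c]$ be the box whose $k$-th side is $[c^k-1,c^k+1]$ if $c^k$ is odd and $\{c^k\}$ otherwise. The cells in $[c]$ are the *faces* of $c$. The cells $c\pm e_k$ with $c^k$ odd are its *facets*.

A *pair* $\alpha=(c,p)$ consists of an upper cell $p$ and a facet $c$ of $p$, the lower cell. Its *direction* is the $j$ with $p=c\pm e_j$. A *timed matching* is a finite family of pairs that share no cells, with a time $T_\alpha>0$ for each. A *path* is a sequence of its pairs $\alpha_r=(c_r,p_r)$ in which $c_{r+1}$ is a facet of $p_r$ other than $c_r$.

### B.1 A Schedule of Lattice Moves

**Lemma B.1.** *Fix $\eta>0$. For arbitrarily small $\delta>0$ there are a timed matching with all $T_\alpha\le2\delta/\eta$, and vectors $v(c)\in\mathbb R^D$, with these properties.*

*(a) For every cell, $|v(c)-F(\delta c)|\le2\eta$ and $|v(c)|\le\|F\|_\infty$. For unmatched cells, $v(c)=0$.*

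*(b) Every path $\alpha_0,\dots,\alpha_H$ with $\sum_{r<H}T_{\alpha_r}\le2T$ satisfies*
$$\delta(c_H-c_0)=\sum_{r<H}T_{\alpha_r}v(c_r)+O(\sqrt\delta),$$
*with a constant depending only on $F,T,D,\eta$.*

*Proof.* Put $\rho=\eta/(10L)$ and $\delta=\rho/q$, where $q$ is a large even integer. The *block* of a cell $c$ is $\lfloor c/q\rfloor\in\mathbb Z^D$. For a block $Q$, let $s_Q^k\in\{\pm1\}$ be the sign of $F^k(\rho Q)$, taken to be $+1$ at zero. Let $v_Q^k=F^k(\rho Q)$ if this exceeds $\eta$ in absolute value, and $v_Q^k=0$ otherwise. Then
$$v_Q^k\ne0,\quad |Q'-Q|\le10\quad\Longrightarrow\quad s^k_{Q'}=s^k_Q.\tag{S1}$$

*Owners.* The blocks of the faces of $c$ form a product set $\mathcal B(c)$. Its $k$-th factor consists of two consecutive integers if $c^k\equiv-1\pmod q$, and of one integer otherwise.

Reduce this set as follows. If the $k$-th factor has two elements and $s_Q^k$ is constant on the current set, keep the smaller element for sign $+1$ and the larger for sign $-1$. Continue until no reduction applies. An available reduction stays available, with the same outcome, after reductions in other coordinates. The final set is therefore independent of the order. Call its least corner the *owner* $Q(c)$.

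With $Q=Q(c)$, define
$$v(c)=v_Q,\qquad \theta(c)=\sum_{k:\,v_Q^k\ne0}\lfloor s_Q^kc^k/2\rfloor .$$
These definitions give the following fact.

**(O)** If $p^k$ is odd and $s^k_Q=s$ for all $Q\in\mathcal B(p)$, then $p-se_k$ has the same owner and the same $\theta$ as $p$.

Indeed, $\mathcal B(p-se_k)$ is either $\mathcal B(p)$ or the result of one reduction, and the floors are unchanged.

*The matching.* Suppose $v(c)\neq0$. Divide $[0,1)$ into consecutive half-open intervals of lengths $|v^k(c)|/|v(c)|_1$, $1\le k\le D$. Let $j=j(c)$ label the interval containing the fractional part of $\sqrt\delta\,\theta(c)$, and put $s=s^j_{Q(c)}$. Match $c$ with $c+se_j$ if $c^j$ is even, and with $c-se_j$ if it is odd.

By (S1) and (O), both cells have the same owner and $\theta$, hence the same $j$ and $s$. So this is a matching. It is finite because $F$ has compact support. Set $T_\alpha=2\delta/|v(c)|_1$. Part (a) follows from $|\delta c-\rho Q(c)|\le2\rho$.

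*Changes of owner.* Along a path, $c_{r+1}$ cannot share both its owner and its $\theta$ with $p_r$. If it did, it would have the same $j$ and $s$. Being a lower cell, it would then be $p_r\pm se_j$. But $p_r-se_j=c_r$ is excluded, and $p_r+se_j$ has larger $\theta$. By (O),
$$c_{r+1}\ne p_r-se_k\quad\text{whenever } s_Q^k=s\text{ for all }Q\in\mathcal B(p_r).\tag{S2}$$

Consider at most $q/2$ consecutive steps. All blocks involved are within distance 4 of each other. Fix $k$. If $v_Q^k=0$ on all these blocks, coordinate $k$ never passes from even to odd, so it changes at most once. Otherwise $s_Q^k$ is constant on them by (S1), and by (S2) coordinate $k$ moves only in that direction.

Every coordinate is thus monotone and moves by at most $q$. So $\mathcal B(c_r)$, and with it the owner, changes at most $2D$ times in these steps. Since $H=O(1/\delta)$ and $q=\rho/\delta$, the owner changes $O(1)$ times along the whole path.

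*A stretch with constant owner $Q$.* Here each move $p_r\to c_{r+1}$ must change $\theta$. By (S1) and (S2), it raises $\theta$ by exactly one. If $j(c_{r+1})=j(c_r)=j$, then $c_{r+1}^j$ is even, so $c_{r+1}=c_r+2s_Q^je_j$.

In a stretch of $H'=O(1/\delta)$ steps, $\sqrt\delta\,\theta$ passes through $O(\delta^{-1/2})$ unit intervals. The direction therefore changes $O(\delta^{-1/2})$ times, and direction $k$ is used $H'|v_Q^k|/|v_Q|_1+O(\delta^{-1/2})$ times. The displacement is
$$2H'v_Q/|v_Q|_1+O(\delta^{-1/2}).$$
Multiplying by $\delta$ and summing over the stretches proves (b). ∎

### B.2 The Pairwise Field

Fix a timed matching and $0<\beta<1/12$.

**Scalar functions.** For $u\in\mathbb R$, let $a$ be a nearest integer and $r=|u-a|$. For $0\le\kappa\le1$ define
$$\mathrm{off}(u)=\mathrm{sgn}(u-a)\min(r,\tfrac12-r),\qquad \mathrm{snap}(u)=a+2\,\mathrm{sgn}(u-a)(r-\tfrac14)_+,$$
$$g_\kappa(u,b)=(-1)^{a+1}(1-4r)_+(u-a-b)-\kappa\,\mathrm{sgn}(\sin\pi u)(r-\tfrac18)_+ .$$
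The maps off and snap are Lipschitz and act on vectors coordinatewise.

For $|b|<1/8$, the function $g_\kappa$ is Lipschitz, bounded by 1 and affine in $b$. It is either zero or has the sign of $-\sin\pi(u-b)$. For $\kappa>0$ it vanishes exactly when $u-b\in\mathbb Z$. For $\kappa=0$ it vanishes exactly when $u-b\in\mathbb Z$ or $r\ge1/4$.

**Encoding.** Define $B:\mathbb R^2\to\mathbb R^d$ and $\mathrm{dec}:\mathbb R^d\to\mathbb R^2$ by
$$B(\varphi,\omega)=\omega\mathbf 1+\varphi(e_3-e_1),$$
$$\mathrm{dec}(u)=\big(\mathrm{med}(0,\,u^2-u^1,\,u^3-u^2),\ \mathrm{med}(u^1,u^2,u^3)\big),$$
where med is the median. Both maps are 2-Lipschitz, and any $d-1$ entries of $By$ determine $y$. Moreover,
$$\mathrm{dec}(By)=y,\qquad \mathrm{dec}(\omega\mathbf 1+te_k)=(0,\omega)\quad\text{for all }t,k.\tag{S3}$$

**Messages.** Let $A_{il}=1$ if $l\in\mathcal N(i)$ and $A_{il}=0$ otherwise. For small $\gamma>0$ put $R=(I-\gamma A)^{-1}=\sum_{r\ge0}\gamma^rA^r$. Strong connectivity makes every entry of $R$ positive. Given 1-Lipschitz functions $\psi_i:\mathbb R^d\to[0,1]$, define
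$$m_i=\mathrm{dec}(\mathrm{off}\,x_i),\qquad \nu_i=\big(\mathrm{dist}(\mathrm{snap}\,x_i,\mathbb Z^d),\ \psi_i(\mathrm{snap}\,x_i)\big),$$
$$y_i=\gamma\sum_{l\in\mathcal N(i)}(m_l+R_{ll}\nu_l)-(R_{ii}-1)\nu_i,\qquad \bar y_i=\sum_{l\ne i}R_{il}\nu_l,$$
$$b_i=By_i,\qquad \xi(x)=x-b(x).$$
Node $i$ can compute $y_i$ from its neighbors, while $\bar y_i$ is the global information it needs. The identity $\gamma AR=R-I$ gives $y-\bar y=\gamma A(m-\bar y)$.

The functions $y,\bar y$ and their Lipschitz constants are $O(\gamma)$, uniformly in the choice of the $\psi_i$. Fix $\gamma\le1/(8n)$ so small that
$$|b_i|,\ |B\bar y_i|\le\beta/2,\qquad |b(x)-b(x')|_1\le\tfrac12|x-x'|_1 .$$
Then $\xi$ is a bijection whose inverse is 2-Lipschitz in the 1-norm, and
$$|y-\bar y|\le\tfrac18|m-\bar y|.\tag{S4}$$

Choose the values of the $\psi_l$ on $\mathbb Z^d$ so that, for every $i$, the number
$$\omega_i(c)=\sum_{l\ne i}R_{il}\psi_l(c_l)$$
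determines $(c_l)_{l\ne i}$. Independent uniform values in $[0,1]$ achieve this almost surely, since there are only countably many equalities to avoid. Such values are 1-Lipschitz on $\mathbb Z^d$ and extend to $\mathbb R^d$ as required. Positivity of $R$ now gives
$$\bar y_i(x)=(0,\omega_i(c))\quad\Longleftrightarrow\quad |x_l-c_l|\le\tfrac14\ \text{ for all }l\ne i.\tag{S5}$$

**Release segments.** Let $\alpha=(c,p)$ have direction $j$, a coordinate of node $i$. Let $I_\alpha\subset\mathbb R^D$ be the segment from $c$ to $p$. Distinct $I_\alpha$ are at distance at least 1. Put $\omega_\alpha=\omega_i(c)$, so that $|\omega_\alpha|\le\beta/2$. Let $S_\alpha\subset\mathbb R^d$ be the segment from $c_i+\omega_\alpha\mathbf 1$ to $p_i+\omega_\alpha\mathbf 1$.

The segments $S_\alpha$ of one node are disjoint. Indeed, if two meet, a coordinate different from both directions shows that their values $\omega_\alpha$ agree. Their cells then agree at all other nodes, so the two segments $I_\alpha$ meet and the pairs coincide.

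For a coordinate $k$ of node $i$, set
$$\chi^k=\min\Big\{1,\ \mathrm{dist}\Big(x_i,\bigcup_{\alpha\text{ of direction }k}S_\alpha\Big)^2\Big\},\qquad X^k=\chi^k\,g_\kappa(x^k,b^k),$$
with $\chi^k=1$ if the union is empty. Let $Y_i(x_i)$ be bounded, Lipschitz and equal to $(p_i-c_i)/T_\alpha$ on each segment $S_\alpha$ of node $i$. For $\lambda>0$, the system
$$\dot x=\lambda X(x)+Y(x)\tag{S6}$$
is bounded and Lipschitz. It is pairwise because $g_\kappa$ is affine in $b$.

### B.3 Preparatory Lemmas

Call $\Gamma_\alpha=\xi^{-1}(I_\alpha)$ a *track*, and call $\xi^{-1}(c)$ a *rest point* when $c$ is unmatched. Let $E$ be the union of the tracks and rest points, which are its components. Let $W_\alpha$ be the closed $\beta$-neighborhood of $I_\alpha$. Coordinate $k$ is *pinned* if $\xi^k\in\mathbb Z$, in which case $\mathrm{off}(x^k)=b^k$.

Whenever a pair $\alpha=(c,p)$ is fixed, $j$ denotes its direction and $i$ the node of $j$. We write the arguments for $p=c+e_j$. The other orientation is symmetric.

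**Lemma B.2.** *On $\Gamma_\alpha$ we have $y=\bar y$, $x_i\in S_\alpha$, $b_i=\omega_\alpha\mathbf 1$, and $\chi^k>0$ for $k\ne j$. For $\kappa>0$ the zero set of $X$ is $E$. For $\kappa=0$ its zero set in $W_\alpha$ is $\Gamma_\alpha$.*

*Proof.* Say that a pair $\alpha$ is *released* at $x$ if $x_i\in S_\alpha$ and all coordinates of node $i$ other than $j$ are pinned. Then $d-1$ entries of $By_i$ equal $\omega_\alpha$, so $y_i=(0,\omega_\alpha)=m_i$ by (S3). If also $y=\bar y$, then (S5) puts $x$ within $1/4$ of $I_\alpha$. Hence:

**(R)** Where $y=\bar y$, at most one pair is released, and $x$ is within $1/4$ of its segment $I_\alpha$.

To describe $\Gamma_\alpha$, take any $x_i\in S_\alpha$ and put $x_l=c_l$ for $l\ne i$. Then move each such $x_l$ to $c_l+B\bar y_l$, which does not change $\bar y$. At the resulting point $m=\bar y$ by (S3) and (S5), so $y=\bar y$ by (S4). Thus $\xi_l=c_l$ for $l\ne i$, and $\xi_i=x_i-\omega_\alpha\mathbf 1$.

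These points fill $\Gamma_\alpha$, and $X$ vanishes at them. For $k\ne j$ we have $\chi^k>0$, by disjointness in node $i$ and by (R) in the other nodes. Rest points are zeros because all their coordinates are pinned.

Conversely, let $\kappa>0$ and $X(x)=0$. An unpinned coordinate has $\chi^k=0$. By disjointness, each node is then fully pinned or has a released pair. In both cases $m_i=y_i$, so (S4) gives $y=\bar y$. If every coordinate is pinned, then $x\in E$. Otherwise (R) leaves exactly one released pair $\alpha$, with $\xi_l=c_l$ for $l\ne i$ and $\xi_i=x_i-\omega_\alpha\mathbf 1$. So $x\in\Gamma_\alpha$.

Finally, let $\kappa=0$, $x\in W_\alpha$ and $X(x)=0$. If $\mathrm{dist}(x^j,\mathbb Z)<1/4$, the preceding argument applies. Otherwise we still have $m_l=y_l$ for $l\neq i$. The point $x_i$ lies on no segment of another direction, so the other coordinates of node $i$ are pinned.

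Since $\bar y_i=(0,\omega_\alpha)$, the vector $\mathrm{off}\,x_i$ is within $2|y_i-\bar y_i|$ of some $\omega_\alpha\mathbf 1+te_j$. So $|m_i-\bar y_i|\le4|y_i-\bar y_i|$, and (S4) again gives $y=\bar y$. By (R), all other nodes are fully pinned. As $\xi^j=x^j-\omega_\alpha\in[c^j,p^j]$, we get $x\in\Gamma_\alpha$. ∎

**Lemma B.3.** *The following hold for all $\kappa\in[0,1]$.*

*(a) Let $\mathcal L=\sum_k\mathrm{dist}(\xi^k,2\mathbb Z)\in[0,D]$. Along (S6), almost everywhere,*
$$\dot{\mathcal L}\le-\tfrac\lambda2|X|_1+\tfrac32|Y|_1 .$$
*The same holds with $Y$ replaced by $0$. In particular, every orbit of $X$ has finite length and converges at both ends to zeros of $X$.*

*(b) For even $a$ and $\beta\le r\le1-\beta$, the half-spaces $\{x^k\le a+r\}$ and $\{x^k\ge a-r\}$ are forward invariant under $X$.*

*(c) For each $\zeta>0$, the track $\Gamma_\alpha$ has an open neighborhood, independent of $\kappa$, on which*
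$$|X^j|\le\zeta|X|_1\ \text{ if }\xi^j\in[c^j,p^j],\qquad X^j\ge0\ \text{ otherwise}.$$

*Proof.* Off the integers, the derivative of $\mathrm{dist}(\cdot,2\mathbb Z)$ is $\mathrm{sgn}\sin(\pi\,\cdot)$. So the $k$-th term of $\mathcal L$ has derivative at most $-\lambda|X^k|+|Y^k|+|\dot b^k|$. This bound also holds at almost every time with $\xi^k\in\mathbb Z$, since there both the derivative and $X^k$ vanish. Summing and using $|\dot b|_1\le\frac12|\dot x|_1$ proves (a).

Part (b) follows from the sign of $g_\kappa$ and $|b|\le\beta/2$. The sign of $g_\kappa$ also gives the second case of (c).

For the first case, put $\Delta=\sum_{k\ne j}|\xi^k-c^k|$. The point of $\Gamma_\alpha$ with the same $\xi^j$ is within $2\Delta$ of $x$, so $|X^j|\le\chi^j\le4\Delta^2$. Near the track the other $\chi^k$ are bounded below, and $|g_\kappa(x^k,b^k)|\ge\frac12|\xi^k-c^k|$ for $k\ne j$. Hence $|X|_1\ge C_2\Delta$ with $C_2>0$ independent of $\kappa$, and (c) follows. ∎

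The next lemma prevents a solution from leaving a track and returning directly to an earlier point of it.

**Lemma B.4.** *For all small $\kappa>0$, no nonconstant orbit of $X$ has both limits on the same component of $E$.*

*Proof.* For rest points this follows from Lemma B.3(a). There are finitely many tracks, so fix one. Let $U$ be its neighborhood from Lemma B.3(c) with $\zeta=1/4$.

In $\mathcal L$, replace the $j$-th term by $(c^j-\xi^j)_+-(\xi^j-p^j)_+$. The new function is constant on $\Gamma_\alpha$. By the computation in Lemma B.3(a), its derivative along $X$ in $U$ is at most $-\frac12|X|_1+\frac14|X|_1$. So a nonconstant orbit with both limits on $\Gamma_\alpha$ must leave $U$. It stays in $W_\alpha$, because by Lemma B.3(b) an exit through any face of that box is either impossible or irreversible.

Suppose such orbits exist for a sequence $\kappa\to0$. Shift time so that $x(0)\notin U$, and pass to a locally uniform limit. We obtain an orbit $x(t)$, $t\in\mathbb R$, for $\kappa=0$ that lies in $W_\alpha$ and has $x(0)\notin\Gamma_\alpha$. By Lemmas B.2 and B.3(a), both its limits lie on $\Gamma_\alpha$.

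For $\kappa=0$, a coordinate moves only where snap is locally constant. So $\bar y$ is constant along the orbit, with $\bar y_i=(0,\omega_\alpha)$. For $k\neq j$, the coordinate $x^k$ therefore tends at both ends to $x_*^k=c^k+(B\bar y)^k$, where $B$ acts node by node. Put
$$\Delta=\sup_t\max_{k\ne j}|x^k(t)-x_*^k|.$$
By (S3), $|m-\bar y|\le2\Delta$ whatever the value of $x^j$. By (S4), $|b-B\bar y|\le\Delta/2$.

Consequently, while $|x^k-x_*^k|$ exceeds $\Delta/2$, it is nonincreasing if $c^k$ is even and nondecreasing if $c^k$ is odd. It tends to zero at both ends, so it never exceeds $\Delta/2$. Thus $\Delta=0$, and $\xi^k=c^k$ for all $k\ne j$.

Now $b$ is constant, and $\xi^j(0)\notin[c^j,p^j]$ because $x(0)\notin\Gamma_\alpha$. In $W_\alpha$ we have $X^j\ge0$ whenever $\xi^j$ is outside that interval. So either the backward limit has $\xi^j<c^j$ or the forward limit has $\xi^j>p^j$. This is a contradiction. ∎

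Fix such a $\kappa$. A *jump* is a nonconstant orbit of $X$ together with its two limits. The *rank* of a track is the index of its lower cell. The rank of a rest point is the index of its cell minus $\frac12$.

**Lemma B.5.** *A jump does not increase the rank. If it preserves the rank, it goes from a track $\Gamma_{(c,p)}$ to a track $\Gamma_{(c',p')}$, where $c'$ is a facet of $p$ other than $c$. In that case it starts with $|\xi-p|\le4\beta$ and ends with $|\xi-c'|\le2\beta$.*

*Proof.* Let $(c,p)$ and $(c',p')$ describe the initial and final components, with both entries equal for a rest point. By Lemma B.3(b), the jump stays within $\beta$ of $[p]$. Its endpoint therefore has $\xi$ within $3\beta/2$ of $[p]$. Boxes with integer corners at distance less than 1 intersect, so $c'$ or $p'$ is a face of $p$. In either case $c'$ is.

By Lemma B.4 the components differ, so $c'\notin\{c,p\}$. Thus $c'$ has smaller index than $p$. This proves that the rank does not increase, and that it is preserved only if both components are tracks and $c'$ is a facet of $p$.

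In that case $p'\ne p$ has the same index as $p$, so it is not a face of $p$. The segment from $c'$ to $p'$ thus leaves $[p]$ at a right angle, and the endpoint has $|\xi-c'|\le3\beta/2$.

Every facet of $p$ other than $c$ has $j$-th coordinate at least $p^j$. So the endpoint has $x^j\ge p^j-2\beta$. By Lemma B.3(b), the starting point has $x^j\ge p^j-3\beta$, which gives $|\xi-p|\le4\beta$ there. ∎

### B.4 Completion of the Proof

Given $\eta$ and $\beta$, take the matching of Lemma B.1 with a small $\delta$, and construct (S6). Consider solutions on $[0,T]$ starting in $K/\delta$, along any sequence $\lambda\to\infty$.

**The limit curve.** Parametrize each solution by $s=t+\lambda\int_0^t|X|_1\,dt$. By Lemma B.3(a), the range of $s$ is bounded independently of $\lambda$. Also
$$\frac{dt}{ds}=\frac1{1+\lambda|X|_1},\qquad \frac{dx}{ds}=\frac{\lambda X}{1+\lambda|X|_1}+Y\frac{dt}{ds}.\tag{S7}$$
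So a subsequence converges uniformly to a Lipschitz curve $(t(s),x(s))$, after extending each curve as a constant to a common parameter interval. Discard the final constant extension.

Where $x(s)\notin E$, the limit satisfies $t'=0$ and $x'=X/|X|_1$. Each excursion from $E$ back to $E$ is therefore a jump and takes no time $t$. It joins distinct components, which are at distance at least $1-\beta$, so there are finitely many jumps. The limit curve thus consists of finitely many *visits* to components of $E$, separated by jumps. It may also begin or end with part of an orbit of $X$. By Lemma B.3(b), each jump or partial orbit has diameter at most 3.

**Duration of visits.** On $\Gamma_\alpha$ we have $Y^j=1/T_\alpha$ and $x^j=\xi^j+\omega_\alpha$. By (S7) and Lemma B.3(c), during a visit
$$\frac{d\xi^j}{ds}\ge\frac1{T_\alpha}\frac{dt}{ds}$$
almost everywhere, with equality where $c^j<\xi^j<p^j$. On the set where $\xi^j$ is at an endpoint, the left side vanishes almost everywhere, and hence so does the right. So the duration of a visit is $T_\alpha$ times the increase of $\xi^j$. In particular it is at most $T_\alpha$.

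**Comparison with the target.** Stop the curve at any $s$, and group its visits into runs of equal rank. By Lemma B.5 there are at most $2D+1$ runs. A run is either one visit to a rest point, where $x$ is constant and $v=0$, or a sequence of visits to the tracks of a path.

In the second case, each visit other than the first and last lasts between $(1-6\beta)T_\alpha\ge T_\alpha/2$ and $T_\alpha$. So the times $T_\alpha$ of these visits sum to at most $2T$, and Lemma B.1(b) applies to them. Each differs from the true duration by at most $12\beta$ times that duration.

The remaining track visits, jumps and partial orbits are $O(D)$ in number. Each takes time $O(\delta)$ and moves $w=\delta x$ by $O(\delta)$. During a visit with lower or unmatched cell $c$, Lemma B.1(a) gives $|F(w)-v(c)|\le2\eta+2L\delta$. Summing these estimates,
$$\Big|w(s)-w(0)-\int_0^sF(w)\,t'\,ds\Big|\le 2\eta T+12\beta T\|F\|_\infty+O(\sqrt\delta),$$
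where the implied constant depends only on $F,T,D,\eta$. By Gronwall's inequality, $|w(s)-u(t(s);w(0))|$ is at most $e^{LT}$ times the right side. Choose $\eta$ and $\beta$, and then $\delta$, to make this bound less than $\varepsilon/2$.

Suppose that for arbitrarily large $\lambda$ some rescaled solution starting in $K$ had error at least $\varepsilon$ at some time. Then a limit curve would too, which is impossible. So for large $\lambda$ the pairwise field $w\mapsto\delta\,(\lambda X+Y)(w/\delta)$ proves Theorem 2. ∎

## C Proof of Theorem 3 and Corollary 4

**Sufficiency.** Identify $\Omega$ with an open subset of $\mathbb R^d$. The target trajectories form a compact subset of $\Omega^n$. Cut $F$ off away from this set and apply Theorem 2. For a small enough tolerance, the approximating solutions stay in $C^n$ for a compact $C\subset\Omega$. They are also within $\varepsilon/2$ of the target in the Riemannian distance.

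Multiply each $G_{il}(x_i,x_l)$ by $\phi(x_i)\phi(x_l)$, where $\phi$ is a smooth cutoff with compact support in $\Omega$ that equals 1 near $C$. This gives a pairwise field on $\mathcal M^n$ with the same solutions from $K$. Apply Theorem 1 with tolerance $\varepsilon/2$.

**Necessity.** Suppose there is no directed path from $l$ to $i$, where $l\ne i$. By induction on the number of steps, the iterates at node $i$ do not depend on the initial state of node $l$.

In a chart centered in $\Omega$, let $F_i(x)=x_l$ near the center, let the other components vanish, and cut off. Let $K$ consist of the center and a nearby state that differs from it only at node $l$. The two target solutions differ at node $i$ at time $T$, while every network gives the same value for both. So this target is not approximated. ∎

**The corollary.** A Hadamard manifold is diffeomorphic to $\mathbb R^d$. For products, start with the noncompact factors, which together are diffeomorphic to $\mathbb R^a$ with $a\ge1$. If $U\subset\mathbb R^a$ is open, then $\mathbb S^r\times U$ is open in
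$$\mathbb S^r\times\mathbb R^a\cong(\mathbb R^{r+1}\setminus\{0\})\times\mathbb R^{a-1}\subset\mathbb R^{r+a}.$$
Adding the spheres one at a time shows that we may take $\Omega=\mathcal M$. ∎

## D Proof of Proposition 5

**(a)** For each node $i$, choose distinct points $\tilde x_i(0),\dots,\tilde x_i(N)$ with $\tilde x_i(0)=u_i(0)$ and $\tilde x_i(k)$ within $\varepsilon/(2n)$ of $u_i(t_k)$. By completeness and a choice of bump functions, there is a smooth field $G_i$ on $\mathcal M$ with
$$\mathrm{Exp}_{\tilde x_i(k)}\big((t_{k+1}-t_k)\,G_i(\tilde x_i(k))\big)=\tilde x_i(k+1)\qquad(k<N).$$
The uncoupled field $(G_i(x_i))_i$ is pairwise, and its $N$ geodesic Euler maps are continuous. Apply Lemma A.1 on a compact neighborhood of the chosen points. As $\eta\to0$, the iterates converge to those points, by induction on $k$.

**(b)** It suffices to replace the bound of Lemma A.1 by $\eta h+O(h^2)$, with a constant that may depend on the network. The proof of Theorem 1 then applies, with $h_0$ chosen last.

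On a Hadamard manifold, $\mathrm{Log}_o$ is smooth and 1-Lipschitz. Place $o$ far from $C$, and choose the basis so that $\mathbf 1$ points toward a point of $C$. Then $\mathrm{Log}_oC$ is a compact subset of $(0,\Lambda)^d$ for some $\Lambda$. Take $V=(\Lambda/\tau)\mathbf 1$, and consider the gate
$$f_i=\sigma\big(\sigma^{-1}(z_i/\Lambda)+\tau w_i\big)=\frac{z_i}{\Lambda}+\tau\,\frac{z_i}{\Lambda}\odot\Big(\mathbf 1-\frac{z_i}{\Lambda}\Big)\odot w_i+O(\tau^2).$$
The derivative of the GD step at $h=0$ is
$$P_{z_i}(f_i\odot V)-(d\,\mathrm{Exp}_o)_{z_i}\big((1/\tau+f_i)\odot z_i\big).$$
Since $(d\,\mathrm{Exp}_o)_z z=P_zz$, the terms of order $1/\tau$ cancel. What remains is
$$P_{z_i}\big(z_i\odot(\mathbf 1-z_i/\Lambda)\odot w_i\big)-(d\,\mathrm{Exp}_o)_{z_i}(z_i\odot z_i/\Lambda)+O(\tau).$$
Set the first two terms equal to $G_i(x)$ and solve for $w_i$. The solution is a sum over $l\in\mathcal N(i)$ of continuous functions of $(z_i,z_l)$, and so is the argument of $\sigma$.

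Fix a small $\tau$. Then approximate this argument as in Lemma A.1, with $\mathrm{MLP}=\mu\Psi$ and $W=\mu^{-1}I$. The derivative at $h=0$ is then within $\eta$ of $G$ on $C^n$, and Taylor's formula in $h$ gives the required bound. ∎
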